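# The Cost of Shared Inputs in the Decomposition of Reachable Sets and Tubes for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Backward reachable sets (BRSs) and tubes (BRTs) of a system made of $N$ low-dimensional subsystems can often be assembled from subsystem computations. The assembly fails when one shared input must bring every subsystem to its target, a difficulty known as the leaking corner. We determine its cost for input-affine, uniformly analytic subsystems of fixed dimension $d$, driven by a fixed number of inputs. Let $\theta=d/(2d+1)$ and $\Lambda=T+\log(1/\varepsilon)$, where $T$ is the horizon and $\varepsilon$ the accuracy. One system of dimension $\exp(O(\Lambda^\theta))$ tracks all such subsystems at once. Consequently, BRS and BRT value functions, with or without disturbances, can be evaluated at a given state in time $N\exp\exp(O(\Lambda^\theta))$. The exponent $\theta$ is optimal for every $d$. This holds unconditionally for the dimension, at $O(\Lambda)$ bits per coordinate, and it holds for the running time unless NP has subexponential algorithms. We also show that, for driftless two-input subsystems with small independent random perturbations, the unit-horizon BRS of a point almost surely has inradius $\exp(-\Theta((\log N)^{2+1/d}))$. In some such families, two bounded inputs steer all $N$ subsystems between arbitrary states of a unit cube in time $O((\log N)^{2+1/d})$, and this order cannot be improved.

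## I. Introduction

Hamilton-Jacobi (HJ) reachability certifies safety and goal satisfaction for nonlinear systems [2], but its grids grow exponentially with the state dimension. Chen, Herbert, Vashishtha, Bansal and Tomlin [1] observed that many models split into self-contained subsystems. In several cases the full BRS is then a union or an intersection of back-projected subsystem BRSs.

They left open the case in which a shared control must bring all subsystems to their targets. Each subsystem may be able to succeed alone while no single control works for all of them. The same conflict arises when a shared control must avoid a union of obstacles, and when a disturbance is shared.

Later work reconciles the controls chosen by different subsystems [3], [4], or locates the affected states and recomputes them [5]. Other methods treat missing states as disturbances [6], or decompose the task instead of the state [7]. Dependence on the full dimension can be avoided by enumerating input sequences, as in [8], but at unit horizon this takes a number of sequences exponential in $1/\varepsilon$. In ensemble control, finitely many generic systems are known to be jointly controllable [9]. That result is qualitative. We know of no earlier matching bounds, for general analytic subsystems, on either the cost of repairing the leaking corner or the size of the true BRS.

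This paper gives such bounds when the dynamics are input-affine and uniformly analytic, and the subsystem dimension $d$ and the number of inputs are fixed. Both questions are governed by the exponent $d/(2d+1)$. The upper bounds cover unions and intersections, sets and tubes, and shared disturbances. The lower bounds hold already for driftless systems without disturbances.

Several ingredients have precedents. Truncating the Chen-Fliess series [10] on short intervals would give the exponent $1/2$ for all $d$. We instead expand in monomials of the Taylor coefficients of the dynamics, as in the multi-index approach of [11]. Our count of these monomials is the one behind the intermediate growth of algebras of generic vector fields, studied by Kirillov, Kontsevich and Molev [12]. The lower bounds use conjugated flows as in [13], a maximal-volume frame as in [14], and the row-by-row conditioning familiar from smoothed analysis [15].

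The paper is organized as follows.

- Sections II and III give the setting and summarize the results.
- Section IV constructs one small system that tracks every subsystem.
- Section V uses it to reconstruct BRSs and BRTs.
- Section VI determines the size of the BRS under shared control and proves the unconditional lower bounds.
- Section VII proves the lower bound on running time.

## II. Background

### A. System Dynamics

The state is $z=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$, and $\operatorname{proj}_i(z)=x_i$. On $[0,T]$,

$$\dot x_i=\sum_{j=1}^m w_j\,g_{ij}(x_i),\qquad w=u+v. \tag{1}$$

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $\ell^1$ norm. A cube of radius $\rho$ is a ball of radius $\rho$ for $|\cdot|$. The control $u$ and disturbance $v$ are measurable, with values in fixed rational polytopes $\mathcal U,\mathcal V\subset\mathbb R^m$ on which $\|u\|+\|v\|\le1$. A drift corresponds to a coordinate of $w$ that is held constant. Common states, in the sense of [1], are represented by repeating them in each $x_i$. We take $T\ge1$ to be an integer. Other horizons are obtained by slowing down the fields.

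### B. Backward Reachable Sets and Tubes

The target is $\{\varphi\le0\}$, where $\varphi:\mathbb R^{Nd}\to\mathbb R$ is $1$-Lipschitz for $|\cdot|$. Subsystem targets $\mathcal T_i=\{\varphi_i\le0\}$ give $\varphi=\max_i\varphi_i(x_i)$ for an intersection and $\varphi=\min_i\varphi_i(x_i)$ for a union.

The payoff is $\mathcal J=\varphi(z(T))$ for a BRS and $\mathcal J=\min_{0\le t\le T}\varphi(z(t))$ for a BRT. The disturbance uses non-anticipative strategies $\gamma$. The *maximal* and *minimal* problems have the value functions

$$V=\sup_\gamma\inf_u\mathcal J(u,\gamma[u])\qquad\text{and}\qquad V=\inf_\gamma\sup_u\mathcal J(u,\gamma[u]). \tag{2}$$

A state is inside the corresponding set if $V<0$ and outside if $V>0$. When there is no disturbance, $\mathcal R(T)$ denotes the maximal BRS: the states that some control brings into the target at time $T$.

## III. Problem Formulation

### A. Definitions

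**Definition 1 (Analytic subsystem).** A subsystem is *analytic on* $X_i\subseteq\mathbb R^d$ if every $g_{ij}$ extends holomorphically to $\{x\in\mathbb C^d:\operatorname{dist}(x,X_i)<2\}$ and satisfies $|g_{ij}|\le1$ there. An initial state is *admissible* if, under all inputs, each $x_i(t)$ stays in $X_i$ on $[0,T]$.

All subsystems below are analytic in this sense. Any other uniform radius and bound can be reduced to these by rescaling state and time.

Within distance $1$ of $X_i$, Cauchy's estimates bound all Taylor coefficients of $g_{ij}$, and the operator norm of its Jacobian, by $1$. Hence two trajectories with the same input, one of which stays in $X_i$, satisfy

$$|x(t)-x'(t)|\le e^{t}|x(0)-x'(0)| \tag{3}$$

as long as the right side is at most $1$. If $X_i=\mathbb R^d$, this holds without restriction and in both time directions.

Throughout, $0<\varepsilon\le\frac12$ and

$$\theta=\frac d{2d+1},\qquad \Lambda=T+\log\frac1\varepsilon .$$

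Note that $1/\theta=2+1/d$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,m,\mathcal U,\mathcal V$.

### B. Goals of This Paper

We ask how many state variables are needed to track all subsystems, how much work is needed to evaluate (2), and how large the BRS really is when the control is shared. Table I lists the answers.

**Table I. Sharp orders for analytic subsystems**

| Quantity | Order | Setting of the matching examples | Location |
|---|---|---|---|
| $\log$ of the tracking dimension | $\Lambda^\theta$ | two inputs, $O(\Lambda)$ bits per coordinate | Thm. 1, Cor. 2 |
| $\log\log$ of the number of product terms in a BRS, $T=1$ | $(\log\frac1\varepsilon)^\theta$ | two inputs | Thm. 2, Cor. 2 |
| $\log\log$ of the accuracy-dependent running time, $T=1$ | $(\log\frac1\varepsilon)^\theta$ | three inputs, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ | Thms. 2, 4 |
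| $\log(1/\text{inradius})$ of the BRS of a point, $T=1$ | $(\log N)^{2+1/d}$ | two inputs, almost surely after perturbation | Thm. 3 |
| Least time to steer $N$ subsystems independently | $(\log N)^{2+1/d}$ | two inputs | Cor. 1 |

## IV. A Summary System for All Subsystems

**Remark 1.** Over a short interval, the displacement of a subsystem is a power series in the Taylor coefficients of its fields. The coefficients of that series depend only on the input. We use them as the state of a system that serves all subsystems.

**Theorem 1.** *There is a system $\dot y=F(t,y,w)$, $y(0)=0$, depending only on $d,m,T,\varepsilon$, of dimension*

$$\kappa\le\exp(C\Lambda^\theta),$$

*and a number $\delta\ge e^{-C\Lambda}$, with the following properties. The map $F$ is polynomial in $y$, linear in $w$ and piecewise constant in $t$, and $|y(t)|\le1$. For every analytic subsystem and admissible initial state there is a map $\pi_i$ such that, for all inputs and all $t\in[0,T]$,*

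$$|y'-y(t)|\le\delta\quad\Longrightarrow\quad|x_i(t)-\pi_i(y')|\le\varepsilon. \tag{4}$$

Thus, at a given initial state, each value in (2) is within $\varepsilon$ of the value of a $\kappa$-dimensional reachability problem with target function $\varphi(\pi_1(y),\dots,\pi_N(y))$. The dimension does not depend on $N$.

For the proof, introduce commuting indeterminates $c_{jl\alpha}$, where $1\le j\le m$, $1\le l\le d$ and $\alpha\in\mathbb N^d$. For multi-indices, $|\alpha|$ is the sum of the entries. Give $c_{jl\alpha}$ the *weight* $|\alpha|+1$. Let $\mathcal Q_k$ be the real polynomial algebra in these indeterminates, modulo the monomials of weight greater than $k$. Let $D_k$ be its dimension.

**Lemma 1.** $\log D_k\le Ck^{d/(d+1)}$.

*Proof.* For $s>0$, the number $D_k$ is at most $e^{sk}$ times the sum of $e^{-s\cdot\text{weight}}$ over all monomials. That sum is $\prod_\alpha(1-e^{-s(|\alpha|+1)})^{-md}$. Expanding its logarithm gives

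$$\log D_k\le sk+md\sum_{p\ge1}\frac{e^{-sp}}{p\,(1-e^{-sp})^d}\le sk+Cs^{-d},$$

since $t^de^{-t}(1-e^{-t})^{-d}$ is bounded for $t>0$. Take $s=k^{-1/(d+1)}$. ∎

Let $0<h\le1/(8d)$. On $[0,h]$ consider the following equation for $\xi\in\mathcal Q_k^d$:

$$\dot\xi_l=\sum_jw_j\sum_{|\alpha|<k}c_{jl\alpha}\,\xi^\alpha,\qquad\xi(0)=0. \tag{5}$$

Norm $\mathcal Q_k$ by the sum of the absolute values of the coefficients, and norm $\mathcal Q_k^d$ by the largest component. The first norm is submultiplicative. The right side of (5) is therefore majorized by $(1-r)^{-d}$ on the ball of radius $r$. On the ball of radius $1/(2d)$ it is bounded by $2$ and is $4d$-Lipschitz. In particular, the solution has norm at most $2h\le1/(4d)$.

Fix a subsystem, drop the index $i$, and let $x_0$ be a real point within $\frac12$ of $X$. Define the linear map $\operatorname{ev}_{x_0}$ on the monomial basis by substituting, for $c_{jl\alpha}$, the $l$-th component of $\partial^\alpha g_j(x_0)/\alpha!$. Every monomial evaluates to a number in $[-1,1]$.

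**Lemma 2.** *The trajectory from $x_0$ satisfies, for $0\le t\le h$,*

$$|x(t)-x_0-\operatorname{ev}_{x_0}\xi(t)|\le2h^{1+k/2}.$$

*Proof.* Put $R=h^{-1/2}\ge2$. For complex $|\lambda|<R$, solve

$$\dot\xi^\lambda=\lambda\sum_jw_j\,g_j(x_0+\lambda\xi^\lambda),\qquad\xi^\lambda(0)=0.$$

We have $|\xi^\lambda|\le|\lambda|h$ and hence $|\lambda\xi^\lambda|<1$. So the solution exists on $[0,h]$ and is holomorphic in $\lambda$. At $\lambda=1$ it equals $x(t)-x_0$.

Send each $c_{jl\alpha}$ to $\lambda^{|\alpha|+1}$ times the corresponding Taylor coefficient. This defines an algebra homomorphism $\mathcal Q_k\to\mathbb R[\lambda]/(\lambda^{k+1})$. It carries (5) to the equation for the degree-$k$ Taylor polynomial of $\xi^\lambda$ in $\lambda$. By uniqueness, $\operatorname{ev}_{x_0}\xi(t)$ is that polynomial evaluated at $1$. Cauchy's estimates bound the remainder by $Rh\sum_{p>k}R^{-p}\le2hR^{-k}$. ∎

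### A. Proof of Theorem 1

Choose

$$k=\lceil\Lambda^{1-\theta}\rceil,\qquad \frac1h=8d\,\lceil e^{2(\Lambda+2)/k}\rceil,\qquad\delta=\frac{h^{1+k/2}}{D_k}. \tag{6}$$

Then $h^{k/2}\le\varepsilon e^{-T-2}$. Both $\log(1/h)$ and $\log D_k$ are at most $C\Lambda^\theta$, so $\delta\ge e^{-C\Lambda}$.

Divide $[0,T]$ into $T/h$ blocks of length $h$. Let $y=(y_1,\dots,y_{T/h})$, where $y_b\in\mathcal Q_k^d$ follows (5) during block $b$ and is constant otherwise. Its dimension is $dD_kT/h\le\exp(C\Lambda^\theta)$.

Define $\pi(y')$ as the last point of the recursion

$$\hat x_0=x(0),\qquad\hat x_b=\hat x_{b-1}+\operatorname{ev}_{\hat x_{b-1}}y'_b .$$

To check (4) at time $t$, set $w=0$ after $t$. This freezes both $x$ and $y$. Let $e_b=|x(bh)-\hat x_b|$. As long as $e_{b-1}\le\frac12$, Lemma 2 and (3) give

$$e_b\le e^he_{b-1}+2h^{1+k/2}+D_k\delta=e^he_{b-1}+3h^{1+k/2}.$$

By induction, $e_b\le3h^{k/2}(e^{bh}-1)<\varepsilon$. So the recursion is well defined and (4) holds. ∎

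## V. Reconstruction of Reachable Sets and Tubes

Here an evaluation of one field $g_{ij}$ to $O(\Lambda)$ bits counts as one operation, and an evaluation of $\varphi$ counts as $N$ operations.

**Theorem 2.** *Let the subsystems be analytic.*

*(a) Each value in (2), for a BRS or a BRT, can be computed within $\varepsilon$ at an admissible state in $N\exp\exp(C\Lambda^\theta)$ operations.*

*(b) Suppose there is no disturbance. There are controls $u^1,\dots,u^M$, independent of the subsystems, with $M\le\exp\exp(C\Lambda^\theta)$ and the following property. For every control $u$, some $u^p$ gives the same terminal state within $\varepsilon$, for all subsystems and all admissible initial states.*

Part (b) gives a reconstruction formula for the intersection case left open in [1]. Let $\mathcal S_{ip}$ be the set of states of subsystem $i$ that $u^p$ brings within $\varepsilon$ of $\mathcal T_i$. Let $\mathcal R_\varepsilon(T)$ be the BRS obtained when each $\mathcal T_i$ is enlarged by $\varepsilon$. Among admissible states,

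$$\mathcal R(T)\ \subseteq\ \bigcup_{p=1}^M\ \bigcap_{i=1}^N\operatorname{proj}_i^{-1}(\mathcal S_{ip})\ \subseteq\ \mathcal R_\varepsilon(T). \tag{7}$$

### A. Proof of Theorem 2

It suffices to obtain errors $C\varepsilon$.

*Sampling.* Choose a step $\tau$ that divides $h$ and is within a factor of two of $e^{-C_1\Lambda}$, where $C_1$ is a large constant. Choose rational $\tau$-nets of $\mathcal U$ and $\mathcal V$, each with at most $(C/\tau)^m$ points. Call an input *sampled* if on each step it is constant with value in the net.

Given a measurable $u$, let $\hat u$ take a fixed net value on the first step. On each later step, let it be a net point nearest to the mean of $u$ over the preceding step. Then $\|\int_0^t(u-\hat u)\|\le(T+4)\tau$. Define $\hat v$ in the same way.

Suppose $\|\int_0^t(w-w')\|\le\eta$ for all $t$. Trajectories from the same state satisfy

$$x(t)-x'(t)=\int_0^t\sum_jw_j\big(g_j(x)-g_j(x')\big)+\int_0^t\sum_j(w_j-w_j')\,g_j(x').$$

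Integration by parts bounds the last term by $(1+T)\eta$. Gronwall's inequality gives $|x-x'|\le(1+T)e^T\eta$, provided this is at most $1$. So, for large $C_1$, replacing $u$ by $\hat u$ or $v$ by $\hat v$ changes the trajectory by at most $\varepsilon$.

Consider the finite game with sampled inputs, in which the control moves first at each step. A strategy $\gamma'$ of this game gives the non-anticipative strategy $u\mapsto\gamma'[\hat u]$. A non-anticipative strategy $\gamma$ gives the strategy $u\mapsto\widehat{\gamma[u]}$ of the finite game. Each conversion costs the disturbance at most $\varepsilon$. The two games therefore have values within $\varepsilon$ of each other. For a BRT, restricting the minimum to sampling times adds an error of at most $\tau$.

*Merging histories.* Apply Euler's method with step $\tau$ to the summary system, and round coordinates to multiples of $\tau^2/D_k$. By the bounds following (5), the result $\hat y$ is within $C\tau\le\delta$ of $y$ for every sampled input.

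The pairs (sampling time, $\hat y$) are the nodes of a layered graph whose edges are labelled by sampled input values. There are at most

$$(T/\tau+1)(CD_k/\tau^2)^\kappa\le\exp\exp(C\Lambda^\theta)$$

nodes. Explore this graph from its initial node, and store one input history leading to each node reached. By (4), two histories that reach the same node give states within $2\varepsilon$ in every subsystem. Without disturbances, the histories stored in the last layer prove (b).

*Solving.* Simulate each subsystem within $\varepsilon$ along each stored history. Euler's method does this in $e^{C\Lambda}$ operations per simulation. Label each node by the resulting value of $\varphi$. Along any sampled play, the payoff computed from the labels is within $C\varepsilon$ of the true payoff. Backward induction solves the labelled game. For a BRT, one also takes the minimum with the label at each node. This proves (a). ∎

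**Remark 2.** If the fields are polynomials of bounded degree, only boundedly many indeterminates are needed, so $D_k\le(k+1)^C$. Taking $k=\lceil\Lambda\rceil$ in (6) gives dimension $\Lambda^C$ and running time $N\exp(\Lambda^C)$, where $C$ now also depends on the degree. The Dubins car of [1] has this form once the sine and cosine of its heading are used as states.

**Remark 3.** We treat tubes directly because the minimal BRT need not be the union of the minimal BRSs, even under the nonemptiness condition of [1, Theorem 3]. Take $\dot z=u\in[1,2]$, target $[0,1]\cup[100,\infty)$ and horizon $5$. Every minimal BRS is nonempty. Every trajectory from $-5$ meets the target. However, the reachable interval $[t-5,2t-5]$ is not contained in the target for any $t\le5$.

## VI. The Size of the BRS Under Shared Control

In this section there are no disturbances and no common states. The target is the origin and $X_i=\mathbb R^d$, except that Lemma 3 is stated for more general domains.

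**Definition 2 (Perturbed family).** Let $m=2$ and $\mathcal U=\{\|u\|\le1\}$. Fix $0<\delta_0\le1$, and fix any fields $\bar g_{ij}$ satisfying Definition 1 with the bound $\frac12$. Set

$$g_{ij}(x)=\bar g_{ij}(x)+\frac{\delta_0}{2^{d+1}}\sum_{\alpha\in\mathbb N^d}\omega_{ij\alpha}\,8^{-|\alpha|}(\sin x)^\alpha, \tag{8}$$

where the sine acts componentwise and the $\omega_{ij\alpha}$ are independent and uniform in $[-1,1]^d$. If $\bar g_{i1}(0)=0$, we also allow the constant term of the perturbation of $\bar g_{i1}$ to be omitted.

These subsystems are analytic, because $|\sin\zeta|\le\cosh2<4$ for $|\operatorname{Im}\zeta|<2$. Constants in statements about them may also depend on $\delta_0$.

**Theorem 3.** *(a) For large $N$ and any analytic subsystems, if $\mathcal R(T)$ contains a cube of radius $\rho\le1$, then*

$$T+\log(1/\rho)\ge c(\log N)^{2+1/d}.$$

*Moreover, $\operatorname{vol}(\mathcal R(1))^{1/(Nd)}\le\exp(-c(\log N)^{2+1/d})$.*

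*(b) For a perturbed family and $N\ge2$, with probability at least $1-N^{-2}$, the set $\mathcal R(1)$ contains the cube about the origin of radius*

$$\rho_N=\exp\big(-C(\log N)^{2+1/d}\big).$$

Take an infinite perturbed family and use its first $N$ members. By the Borel-Cantelli lemma, the inradius of $\mathcal R(1)$ is almost surely $\exp(-\Theta((\log N)^{2+1/d}))$.

**Corollary 1.** *In Definition 2, take $\bar g_{i1}=-\frac18\sin x$ and $\delta_0=\frac1{10}$, and omit the constant term of the perturbation of $\bar g_{i1}$. With probability at least $1-N^{-2}$, any state in $[-1,1]^{Nd}$ can be steered exactly to any other in time $C(\log N)^{2+1/d}$. No family of subsystems analytic on $\mathbb R^d$ achieves this with a horizon $o((\log N)^{2+1/d})$.*

**Corollary 2.** *Let $m=2$ and $\mathcal U=\{\|u\|\le1\}$.*

*(a) For large $\Lambda$, there is a system for which every summary $y\in[-1,1]^\kappa$ satisfying (4), with $\delta\le1$, has $\kappa\log(3/\delta)\ge\exp(c\Lambda^\theta)$.*

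*(b) For $T=1$ and small $\varepsilon$, there is a system for which every formula (7), with any sets $\mathcal S_{ip}$, has $M\ge\exp\exp(c(\log\frac1\varepsilon)^\theta)$.*

**Remark 4.** The exponent has the following origin. Selecting one of $N$ subsystems takes an address of $q\approx\log N$ bits. In dimension $d$, these bits fit into Taylor coefficients of order $q^{1/d}$. A Lie bracket of degree $q^{1+1/d}$ reads all of them. Each unit of degree costs a power of $N$, because $N$ subsystems share the horizon.

We need three lemmas. For a Lie polynomial $Z$, define its *size* $\|Z\|$ as the sum of the absolute values of the coefficients in its noncommutative expansion. Then $\|[Z,Z']\|\le2\|Z\|\|Z'\|$. By the Dynkin-Specht-Wever theorem [17], replacing every word in a homogeneous Lie polynomial of degree $p$ by its right-nested bracket multiplies the polynomial by $p$. So $Z$ is a combination of right-nested brackets with total coefficient weight at most $\|Z\|$.

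We also use these classical polynomial inequalities.

- **(P1)** If a real polynomial of degree at most $J$ is bounded by $1$ on $[-1,1]$, then its derivative is bounded by $J^2$ there, its coefficients are bounded by $3^J$, and its value at $R\ge1$ is bounded by $(2R)^J$. These are the inequalities of Markov, Bernstein and Chebyshev [18].
- **(P2)** If $f$ is a real polynomial of degree at most $J$ on a convex body $\Omega\subset\mathbb R^{n_0}$, and $E\subseteq\Omega$ has relative volume $\beta>0$, then $\sup_\Omega|f|\le(4n_0/\beta)^J\sup_E|f|$. This is due to Brudnyi and Ganzburg [16].

The first lemma turns brackets into motion. Put $n=Nd$, let $G_j=(g_{1j},\dots,g_{Nj})$ be the full vector fields, and write $Z(0)$ for the value of $Z(G_1,\dots,G_m)$ at the origin.

**Lemma 3.** *Suppose $\mathcal U=\{\|u\|\le1\}$ and each $X_i$ contains $[-1,1]^d$. Let $J\ge k\ge1$ be integers and put $K=(32nkJ^2)^k$. There are a matrix $P$ and a continuous map $\Psi$, defined for $\|s\|\le\frac18$, such that:*

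1. *$\Psi(s)$ can be reached from the origin at time $1$, and the origin from $\Psi(s)$;*
2. *$|\Psi(s)-Ps|\le8\|s\|^2$;*
3. *for every Lie polynomial $Z$ of degree at most $k$, some vector $s$ satisfies $\|s\|\le K\|Z\|$ and $|Z(0)-Ps|\le2^{-J}K\|Z\|$.*

*Proof.* For $p<k$, consider the composite flow and pulled-back field

$$\Phi=e^{t_pG_{j_p}}\circ\dots\circ e^{t_1G_{j_1}},\qquad Y=\Phi^*G_{j_0}.$$

For complex $\|t\|<\frac14$ and $|z|<\frac34$, these flows stay in the unit polydisc. Thus $Y$ is holomorphic in $(t,z)$ there, and $|Y|\le e^{1/4}<2$.

Put $\tau=1/(16n)$. Let $\mathcal Y$ be the compact set of all values $Y(0)$, over all indices and all real $t$ with $\|t\|\le\tau$. Among the bases of its span that lie in $\mathcal Y$, choose one of maximal volume, say $Y_1(0),\dots,Y_{n'}(0)$. Let $P$ have these columns. By Cramer's rule, each element of $\mathcal Y$ equals $Ps$ for some $s$ with $\|s\|\le n$. Define

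$$\Psi(s)=e^{s_{n'}Y_{n'}}\circ\dots\circ e^{s_1Y_1}(0).$$

This path stays in $|z|\le2\|s\|\le\frac14$, where each $Y_l$ is $4$-Lipschitz by Cauchy's estimate. This gives item 2.

The flow of $Y$ for time $s_l$ is $\Phi^{-1}\circ e^{s_lG_{j_0}}\circ\Phi$. So $\Psi(s)$ is reached in time at most $2n\tau+\|s\|\le1$. Controls can be padded with zero and reversed, which gives item 1.

For item 3, it suffices to treat one right-nested bracket. For suitable indices, its value at the origin is $\partial_{t_1}\cdots\partial_{t_p}f(0)$, where $f(t)=Y(0)$. Let $f_J$ be the Taylor polynomial of $f$ of total degree $J$. On $\|t\|\le\tau$,

$$|f-f_J|\le2\sum_{l>J}4^{-l}\le2^{-J}.$$

By (P1) and the Hahn-Banach theorem, there is a signed measure $\mu$ on $[0,\tau/k]$ that represents differentiation at $0$ on polynomials of degree at most $J$, with total variation at most $2J^2k/\tau=32nkJ^2$. The value of the bracket is therefore $\int f_J\,d\mu^{\otimes p}$. This differs from $\int f\,d\mu^{\otimes p}$ by at most $2^{-J}K$. On the support of $\mu^{\otimes p}$ we have $f(t)\in\mathcal Y$. So the last integral equals $Ps$ with $\|s\|\le n(32nkJ^2)^p\le K$. ∎

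The next lemma reads addresses. For an integer $q\ge1$, put

$$r=\lceil(2q)^{1/d}\rceil,\qquad L=q^{2+1/d}.$$

Choose distinct multi-indices $\beta(p,e)\in\{2,\dots,r+1\}^d$ for $1\le p\le q$ and $e\in\{0,1\}$. For $a\in\mathbb R^{2q}$, define

$$A_a=\sum_{p,e}a_{pe}\,x^{\beta(p,e)}\partial_d .$$

For $\sigma\in\{0,1\}^q$, let $a^\sigma$ have entries $a^\sigma_{pe}=1$ if $e=\sigma_p$, and $0$ otherwise.

**Lemma 4.** *For each $\sigma\in\{0,1\}^q$ there is a Lie polynomial $Z_\sigma$, of degree at most $Cq^{1+1/d}$ and size at most $e^{CL}$, homogeneous of degree $q$ in its last argument, such that for all $a$,*

$$Z_\sigma(\partial_1,\dots,\partial_d,\ x_1\partial_1,\dots,x_d\partial_d,\ A_a)=\Big(\prod_{p=1}^qa_{p\sigma_p}\Big)\partial_d .$$

*Proof.* Let $E_l=\operatorname{ad}(x_l\partial_l)$ for $l<d$, and let $E_d=\operatorname{ad}(x_d\partial_d)+1$. Then $E_l(x^\beta\partial_d)=\beta_lx^\beta\partial_d$. For $\beta=\beta(p,e)$, the operator

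$$\prod_{l=1}^d\ \prod_{\substack{2\le b\le r+1\\ b\ne\beta_l}}\frac{E_l-b}{\beta_l-b}$$

therefore maps $A_a$ to $a_{pe}x^\beta\partial_d$. Now apply $\operatorname{ad}\partial_l$ exactly $\beta_l$ times for each $l<d$, apply $\operatorname{ad}\partial_d$ exactly $\beta_d-1$ times, and divide by $\beta!$. The result is

$$W_{pe}=a_{pe}\,x_d\partial_d .$$

As a Lie polynomial, $W_{pe}$ is linear in the last argument, has degree at most $2dr$, and has size at most $(r+3)^{2dr}$. Since $[\partial_d,x_d\partial_d]=\partial_d$, we may take

$$Z_\sigma=[\cdots[[\partial_d,W_{1\sigma_1}],W_{2\sigma_2}],\dots,W_{q\sigma_q}].\qquad∎$$

The last lemma reduces the number of inputs to two. Put

$$g_1^*=\sum_l3^lx_l\partial_l,\qquad g_2^*=\sum_l\partial_l+\sum_{l\ne l'}x_l\partial_{l'}.$$

**Lemma 5.** *Every field $\partial_l$ and $x_l\partial_{l'}$, including $l=l'$, is a Lie polynomial in $g_1^*,g_2^*$. There is also a polynomial $\chi$, depending only on $d$, such that $\chi(\operatorname{ad}g_1^*)$ annihilates $g_2^*$ and multiplies each $x^{\beta(p,e)}\partial_d$ by a positive integer.*

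*Proof.* The terms of $g_2^*$ are eigenvectors of $\operatorname{ad}g_1^*$, with the distinct eigenvalues $-3^l$ and $3^l-3^{l'}$. Polynomials in $\operatorname{ad}g_1^*$ therefore isolate each term. Brackets of these terms give $x_l\partial_l-x_{l'}\partial_{l'}$. Together with $g_1^*$, these span every $x_l\partial_l$.

Let $\chi$ be the monic polynomial with the above eigenvalues as roots. They are integers smaller than $3^d$. The eigenvalue of $x^{\beta}\partial_d$ is $\sum_l3^l\beta_l-3^d$, which is an integer of at least $3^d$ when $\beta_d\ge2$. ∎

### A. Proof of Theorem 3

*Part (a).* Let $z^p$ be the state that the control $u^p$ of Theorem 2(b) brings to the origin. If $z\in\mathcal R(T)$, some $u^p$ brings $z$ within $\varepsilon$ of the origin. By (3) in reversed time, $|z-z^p|\le e^T\varepsilon$. So $M$ cubes of radius $e^T\varepsilon$ cover $\mathcal R(T)$.

For the first claim, take $\varepsilon=\rho e^{-T}/2$. Comparing volumes gives $2^{Nd}\le M\le\exp\exp(C\Lambda^\theta)$, and here $\Lambda\le3(T+\log(1/\rho))$.

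For the second claim, take $T=1$ and choose $\varepsilon$ so that $C\Lambda^\theta=\log N$. Then $\operatorname{vol}\mathcal R(1)\le e^N(2e\varepsilon)^{Nd}$.

*Part (b).* Let $q$ be the least integer with $2^q>N(d+d^2)$. Then $L\le C(\log N)^{2+1/d}$.

*Step 1: brackets that vanish in all subsystems but one.* In $Z_\sigma$, replace each argument $\partial_l$ and $x_l\partial_l$ by its Lie polynomial from Lemma 5. Replace the last argument by $\chi(\operatorname{ad}g_1)g_2$. This gives Lie polynomials $\hat Z_\sigma$ in two letters $g_1,g_2$.

Fix $i$ and condition on all other subsystems. Choose real numbers $\nu_\sigma$, with $\max_\sigma|\nu_\sigma|=1$, so that $Z=\sum_\sigma\nu_\sigma\hat Z_\sigma$ has zero value and zero Jacobian at the origin in every other subsystem. This is possible because there are fewer than $2^q$ homogeneous linear conditions.

Let $B_l$ be the Lie polynomial of Lemma 5 that represents $x_d\partial_l$, and put $Z^l=[Z,B_l]$ for $1\le l\le d$. Each $Z^l$ vanishes at the origin in all other subsystems. Each has size at most $e^{CL}$ and degree at most $k=\lceil Cq^{1+1/d}\rceil$. Note that $k\log(Nk)\le CL$.

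Let $\Delta$ be the determinant of the values of $Z^1,\dots,Z^d$ at the origin of subsystem $i$. A bracket of degree $p$ evaluates at the origin to a sum of products of $p$ Taylor coefficients whose orders add up to $p-1$. In (8), the Taylor coefficient with index $\alpha$ is affine in the $\omega_{ij\beta}$ with $|\beta|\le|\alpha|$. Hence $\Delta$ is a polynomial of degree at most $dk$ in $n_0\le2dk^d$ scalar random variables. If $\omega_{ij\alpha}$ is given weight $|\alpha|+1$, its weighted degree is at most $2dk$.

*Step 2: the determinant is large somewhere.* Choose $\sigma$ with $|\nu_\sigma|=1$, and evaluate on the pair

$$\big(g_1^*,\ g_2^*+\lambda A_{a^\sigma}\big). \tag{9}$$

By Lemma 5, $\chi(\operatorname{ad}g_1)g_2$ becomes $\lambda A_{a'}$, where $a'$ has the same support as $a^\sigma$ and positive integer entries on it. The other substituted arguments change by $O(\lambda)$. Lemma 4 and homogeneity give

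$$Z=b\lambda^q\partial_d+O(\lambda^{q+1}),\qquad |b|\ge1.$$

Thus $Z^l=b\lambda^q\partial_l+O(\lambda^{q+1})$. The determinant is a polynomial in $\lambda$ of degree at most $dk$, and its coefficient of $\lambda^{qd}$ is $b^d$. By (P1), its absolute value is at least $3^{-dk}$ for some $\lambda\in[-1,1]$. Fix this $\lambda$.

Subtract $(\bar g_{i1},\bar g_{i2})$ from (9) and substitute $x=\arcsin\zeta$. On the polydisc $|\zeta|\le\frac12$ we have $|x|\le\pi/6<1$, so the result is bounded by a constant depending only on $d$. Expanding it in $\zeta$ gives real coefficients $\omega^*_{j\alpha}$ for which (8) has the same Taylor series as (9). By Cauchy's estimates,

$$|\omega^*_{j\alpha}|\le R^{|\alpha|+1}$$

for a constant $R\ge1$. If $\bar g_{i1}(0)=0$, then $\omega^*_{1,0}=0$, so the variant without a constant term is also covered.

The polynomial $t\mapsto\Delta\big((t/R)^{|\alpha|+1}\omega^*_{j\alpha}\big)$ has degree at most $2dk$. For $|t|\le1$, its argument lies in $[-1,1]^{n_0}$. Its absolute value at $t=R$ is at least $3^{-dk}$. By (P1),

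$$\sup_{[-1,1]^{n_0}}|\Delta|\ge3^{-dk}(2R)^{-2dk}.$$

*Step 3: the determinant is large with high probability.* By (P2), with conditional probability at least $1-N^{-3}$,

$$|\Delta|\ge(8n_0N^3)^{-dk}\sup|\Delta|\ge e^{-CL}.$$

Repeated Cauchy estimates bound each entry of the matrix by $k^k\max_l\|Z^l\|\le e^{CL}$. By Cramer's rule, each coordinate vector of $\mathbb R^n$ belonging to subsystem $i$ is then the value at the origin of a Lie polynomial of degree at most $k$ and size at most $e^{CL}$. A union bound over $i$ shows that, with probability at least $1-N^{-2}$, this holds for all $n$ coordinate vectors.

*Step 4: a reachable cube.* Apply Lemma 3 with $J=\lceil C_1L\rceil$, for a large constant $C_1$. Then $\log K\le CL\log C_1$, so each coordinate vector is represented in item 3 with error at most $1/(4n)$. Collect the representing vectors as the columns of a matrix $S$. For some $1\le K_1\le e^{CL}$,

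$$\|Sz\|\le K_1|z|,\qquad|PSz-z|\le|z|/4.$$

Put $\rho=1/(32K_1^2)$. For $|z|\le\rho$, item 2 gives

$$|\Psi(Sz)-z|\le\rho/4+8K_1^2\rho^2=\rho/2.$$

If $|z^*|\le\rho/2$, the continuous map $z\mapsto z^*+z-\Psi(Sz)$ sends the cube of radius $\rho$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(Sz)=z^*$. Item 1 gives $z^*\in\mathcal R(1)$. ∎

### B. Proofs of Corollaries 1 and 2

*Corollary 1.* On $[-1,1]^d$, the perturbation of $\bar g_{i1}$ has norm at most $|x|/20$. Since $\frac18\sin1>\frac1{10}$, the control $u=(1,0)$ gives $|z(t)|\le e^{-t/20}|z(0)|$. After time $20\log(1/\rho_N)$, the state lies in the cube of Theorem 3(b). One more unit of time brings it to the origin. Reversing such a control leads from the origin to any prescribed state of the unit cube. The lower bound is Theorem 3(a) with $\rho=1$. ∎

*Corollary 2(a).* Take a realization of the family in Corollary 1 for which Theorem 3(b) holds, and start it at the origin. At time $T$ it can reach every point of the cube of radius $\min(1,\rho_Ne^{(T-1)/20})$. For $N=\lfloor\exp(c\Lambda^\theta)\rfloor$, with $c$ small and $\Lambda$ large, this radius exceeds $\varepsilon$.

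Round $y(T)$ to a $\delta$-net with at most $(3/\delta)^\kappa$ points. By (4), controls that reach different vertices of the cube give different net points. Hence $(3/\delta)^\kappa\ge2^{Nd}$. ∎

*Corollary 2(b).* Take $N=\lfloor\exp(c(\log\frac1\varepsilon)^\theta)\rfloor$ subsystems satisfying Theorem 3(b), with $c$ so small that $\rho_N>3\varepsilon$. Form a system with two copies of each. For every vertex $z$ of the cube of radius $\rho_N$, the state $(z,z)$ lies in $\mathcal R(1)$.

Suppose one product term of (7) contains both $(z,z)$ and $(z',z')$. Then it contains $(z,z')$. So one control brings both $z$ and $z'$ within $\varepsilon$ of the origin. By (3), $|z-z'|\le2e\varepsilon<2\rho_N$, and hence $z=z'$. Therefore $M\ge2^{Nd}$. ∎

### C. Example: Nearly Identical Scalar Subsystems

Consider $N$ copies of

$$\dot x_i=-\tfrac18u_1\sin x_i+\tfrac12u_2 .$$

The BRS of the origin lies on the diagonal, because copies that start apart never meet. Now perturb the copies as in Corollary 1. At $T=1$, every subsystem BRS contains $[-\frac14,\frac14]$, so the intersection formula predicts a cube of fixed radius. Almost surely, the true inradius is $\exp(-\Theta(\log^3N))$. Nevertheless, a horizon of order $\log^3N$ suffices to place all $N$ states independently in $[-1,1]$.

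## VII. Optimality of the Running Time

Corollary 2 concerns particular representations. We now consider arbitrary algorithms. Write $\mathrm{SUBEXP}=\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ is implied by the exponential time hypothesis [19].

**Theorem 4.** *Fix $d\ge1$ and assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is $c>0$ such that no deterministic algorithm computes the maximal BRS value at the origin within $\varepsilon$ in time*

$$(\text{input length})^{O(1)}\exp\exp\big(c(\log\tfrac1\varepsilon)^\theta\big).$$

*This holds for $T=1$, three control inputs, no disturbance, rational polynomial fields analytic on $[-1,1]^d$, and an intersection target in which each $\mathcal T_i$ is a finite union of rational hyperplanes.*

The degrees of the fields grow with $\log(1/\varepsilon)$, so this is consistent with Remark 2.

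### A. Proof of Theorem 4

We reduce from 3-colouring a graph with $n_G\ge2$ vertices.

*A labelling problem on a hypercube.* Label each point $(i,j)$ of the $n_G\times n_G$ grid with a pair of colours, encoded by a number in $\{1,\dots,9\}$. Require the first colour to be constant along each row and the second along each column. Require the two colours to agree when $i=j$ and to differ when $ij$ is an edge of the graph. A valid labelling exists exactly when the graph is 3-colourable.

These requirements can be written as one nonempty list of at most $81$ allowed label pairs for each grid edge. Using a Gray code in each coordinate, embed the grid in the hypercube $\{0,1\}^q$, where $q=2\lceil\log_2n_G\rceil$, so that grid edges become hypercube edges. Define $r$, $L$ and $A_a$ as before Lemma 4.

*The subsystems.* Let $\mathcal U=\{\|u\|\le1\}\subset\mathbb R^3$ and $R=2^{55}$. The subsystem with parameter $a$ has the fields

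$$g_1^*/C_0,\qquad g_2^*/C_0,\qquad A_a\big/\big(2qR\,3^{d(r+1)}\big).$$

For a suitable integer $C_0$ depending only on $d$, these are bounded by $1$ on the polydisc $|x|\le3$, even for complex $|a|\le R$. For a control $u$, let $f_u(a)$ be the last coordinate at time $1$ of the trajectory from the origin. Then $f_u$ is holomorphic on $|a|<R$ and bounded by $1$.

For a large constant $C_1$, put

$$J_0=\lceil C_1L\rceil,\qquad\eta=2^{-36J_0},\qquad\varepsilon=\eta^{3/2}=2^{-54J_0},\qquad B=81J_0 .$$

For each grid edge $(\sigma,\sigma')$ and each $t\in\{0,1/B,\dots,1\}$, include the subsystem with parameter $a(t)=(1-t)a^\sigma+ta^{\sigma'}$. Its target function is the distance from $x_d$ to the finite set

$$\big\{\eta\,((1-t)\nu+t\nu'):\ (\nu,\nu')\text{ is allowed on this edge}\big\}.$$

The instance can be written in time polynomial in $n_G$, and $N\le C2^qJ_0$.

*A valid labelling gives $V(0)\le\varepsilon$.* Let $\nu_\sigma$ be the labels, with $\nu_\sigma=0$ off the grid. By Lemmas 4 and 5, there is a Lie polynomial $Z$ in the three fields, of degree at most $k=\lceil Cq^{1+1/d}\rceil$ and size at most $e^{CL}$, that evaluates in subsystem $a$ to

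$$\Big(\sum_\sigma\nu_\sigma\prod_pa_{p\sigma_p}\Big)\partial_d .$$

Along a hypercube edge only one pair $(a_{p0},a_{p1})$ varies. So at $a(t)$ the coefficient equals $(1-t)\nu_\sigma+t\nu_{\sigma'}$.

Apply Lemma 3 with $J=36J_0$, and put $K_1=K\max(1,\|Z\|)$. Then $\log K_1\le CL\log C_1$, so $9K_1^2\le\eta^{-1/2}$ when $C_1$ is large. For the vector $s$ of item 3, we have $\|\eta s\|\le\frac18$ and

$$|\Psi(\eta s)-\eta Z(0)|\le8\eta^2K_1^2+\eta^2K_1\le\varepsilon .$$

Hence $V(0)\le\varepsilon$.

*If $V(0)<4\varepsilon$, there is a valid labelling.* Choose a control $u$ that brings every subsystem within $4\varepsilon$ of its target. Fix a grid edge. By the pigeonhole principle, there is an allowed pair $(\nu,\nu')$ for which

$$\psi(t)=f_u(a(t))-\eta\,((1-t)\nu+t\nu')$$

satisfies $|\psi|\le4\varepsilon$ at $J_0+1$ of the sample points.

The function $f_u(a(t))$ is holomorphic and bounded by $1$ on $|t|\le R/2=2^{54}$. On $[0,1]$, the function $\psi$ therefore differs from its Taylor polynomial of degree $J_0$ by at most $\varepsilon$. The chosen sample points are at least $1/B$ apart. So on $[0,1]$ the absolute values of their Lagrange basis polynomials sum to at most

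$$\sum_{j=0}^{J_0}\frac{B^{J_0}}{j!\,(J_0-j)!}=\frac{(2B)^{J_0}}{J_0!}\le(162e)^{J_0}\le2^{9J_0}.$$

It follows that $|\psi|\le\varepsilon+5\varepsilon\,2^{9J_0}<\eta/2$ on $[0,1]$.

Label each grid point $\sigma$ with the integer nearest to $f_u(a^\sigma)/\eta$. On the chosen edge these labels are $\nu$ and $\nu'$. The edge was arbitrary, so the labelling is valid.

*Conclusion.* An $\varepsilon$-approximation of $V(0)$ decides 3-colourability. Also,

$$(\log\tfrac1\varepsilon)^\theta\le CL^\theta=Cq\le C\log n_G.$$

If the algorithm in the theorem existed for every $c>0$, then 3-colouring could be decided in time $n_G^{O(1)}\exp(n_G^{Cc})$ for every $c>0$. This would give $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

## VIII. Conclusions and Future Work

For input-affine, uniformly analytic subsystems of fixed dimension and with a fixed number of inputs, the leaking corner can be repaired to any accuracy at a cost linear in the number of subsystems. The remaining cost is governed by the exponent $d/(2d+1)$. The same exponent gives the almost sure size of the BRS for perturbed driftless families, and the least time in which a shared control can steer many subsystems independently.

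These are asymptotic results, and we do not claim that the algorithm of Theorem 2 is competitive on small models. The theory does not cover private inputs whose total number grows with $N$. The lower bounds use reversible controls, and we do not know whether Theorem 3(b) holds for a single input with drift. It also remains to determine the constants in the exponents.
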